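\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}
\theoremstyle{definition}
\newtheorem{malgorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\xb}{\overline{x}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\supp}{{\rm supp}}
\newcommand{\OPT}{{\rm OPT}}

\title{The complexity of computing the group zero-norm regularized least squares estimator for Gaussian designs and worst-case signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
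\maketitle

\begin{abstract}
We study the cost of computing the group zero-norm regularized least squares estimator $\xh$ under an i.i.d.\ Gaussian design and Gaussian noise. There are $n$ observations and $m\le e^d$ groups of size $d$, and the penalty is a large constant multiple of the noise level. An algorithm must work for every signal with at most $r$ nonzero groups, including signals that depend on the design. We assume $n\ge Crd$, so that convex methods already estimate the signal at the optimal rate, and show that computing $\xh$ has a separate threshold at $n\approx rd^2$.

When $n\gg rd^2$, a multi-stage convex relaxation of an exact penalty finds $\xh$ up to an error negligible against the statistical rate, with no condition on the signal strength. When $n\ll rd^2$, reaching even a small constant fraction of that rate is as hard as approximating MAX-CUT on bounded-degree graphs with order $K_*=\min(r,rd^2/n)$ vertices. For $m$ polynomial in $n$, the task is therefore NP-hard under randomized reductions once $K_*$ is polynomially large. If in addition $d\ge r^2$, we compute $\xh$ exactly in time ${\rm poly}(n)\exp(K_*\,{\rm polylog}\,n)$. This exponent is optimal up to logarithmic factors under the randomized exponential time hypothesis.
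\end{abstract}

\section{Introduction}\label{sec1}

Predictors often come in groups that should enter or leave a regression together, such as the levels of a factor or the basis functions of an additive component \cite{YL}. With $m$ groups of size $d$, the observation model is
\begin{equation}\label{model}
 b={\textstyle\sum_{i=1}^m}A_i\xb_i+\eps,\qquad A_i\in\mathbb R^{n\times d},\quad \eps\sim N(0,\sigma^2I),
\end{equation}
where at most $r$ of the vectors $\xb_i\in\mathbb R^d$ are nonzero. Write $A=[A_1\cdots A_m]$ and $\supp(x)=\{i:x_i\ne0\}$. The group zero-norm regularized estimator is
\begin{equation}\label{est}
 \xh\in\mathop{\arg\min}_x f(x),\qquad f(x):=\|Ax-b\|^2+\tau^2|\supp(x)|.
\end{equation}
This is the estimator of Bi and Pan \cite{BP}, with the data divided by $\sqrt n$ and $\nu=2/\tau^2$. We omit their box constraint, since \eqref{est} is a minimum over finitely many least squares problems and always has a solution.

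Bi and Pan reformulated this problem through a global exact penalty, and proposed a multi-stage convex relaxation approach (GEP-MSCRA) for computing $\xh$. Like the analysis in \cite{TZ}, their theory compares the iterates with $\xb$. Under a minimum signal condition it also compares them with the oracle estimator. It does not compare them with $\xh$. The question behind their method thus remains open: can $\xh$ be computed whenever the design is statistically well behaved?

We answer this question for designs with i.i.d.\ Gaussian entries. Suppose that $\log m\le d$, that $\tau$ is a large constant times $\sigma\sqrt d$, and that $n\ge Crd$ (Assumption \ref{assump}). Then $\xh$ and the group Lasso both have squared error $O(r\tau^2)$, which is the optimal order \cite{LPGT}. So it is easy to find $x$ with $\|x-\xh\|^2\le Cr\tau^2$. The first meaningful goal, in the spirit of \cite{ANW}, is
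\begin{equation}\label{goal}
 \|x-\xh\|^2\le c\,r\tau^2\quad\hbox{for a small constant }c .
\end{equation}
We ask for guarantees in which the design is drawn once, and the algorithm then succeeds for every signal with good probability over the noise. The answer is governed by
\[
 K:=rd^2/n\qquad{\rm and}\qquad K_*:=\min(r,K).
\]

\begin{itemize}
\item {\bf For $n\gg rd^2$, the GEP-MSCRA finds $\xh$ up to a negligible error.} With a suitable exact penalty parameter and polynomially many stages, it reaches $\|x-\xh\|^2=O_{\PP}(\sqrt K\,r\tau^2)$ (Theorem \ref{thm-approx}).

\item {\bf For $n\ll rd^2$, a Gaussian matrix contains hard instances.} Any bounded-degree graph with at most $cK_*$ vertices can be encoded in the signal so that \eqref{goal} reveals a nearly maximum cut (Theorem \ref{thm-hard}). For $m$ polynomial in $n$, achieving \eqref{goal} is then NP-hard under randomized reductions when $K_*\ge n^{\gamma}$ for some fixed $\gamma>0$. Under the randomized exponential time hypothesis (ETH), polynomial time is already impossible when $K_*\ge\log^2n$ (Corollary \ref{cor-hard}).

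\item {\bf For $d\ge r^2$, the exponent $K_*$ is the right one.} A new search procedure computes $\xh$ exactly. For $d\ge r^2$ and $m$ polynomial in $n$, the resulting time bound matches the ETH lower bound up to logarithmic factors in the exponent (Theorem \ref{thm-exact} and Corollary \ref{cor-tight}).
\end{itemize}

Earlier worst-case lower bounds for zero-norm problems use specially constructed designs \cite{Nat,ZWJ,FKT,LMW}. For isotropic Gaussian designs, the available evidence of hardness concerns sample sizes at which the Lasso itself fails \cite{GZ,GVV}. On the positive side, best subset selection of groups has a polynomial-time guarantee under a minimum signal condition \cite{ZZZW}, and there are exact branch-and-bound solvers without polynomial time bounds \cite{HMR}. To our knowledge, ours is the first NP-hardness result for a zero-norm estimator with an i.i.d.\ Gaussian design and Gaussian noise, at sample sizes where estimation is easy.

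The cause of the hardness is specific to groups. Each nonzero group of the signal chooses one of $d$ directions inside a random block. This freedom is enough to prescribe the interactions between the groups. The hard signals therefore depend on the design, and we claim no lower bound for signals chosen independently of it. Such oblivious and adaptive models are compared, for variable selection, in \cite{CLTZ}.

We end this section with some notation. Put $\Sb=\supp(\xb)$ and $\Sh=\supp(\xh)$, where $\xh$ is any measurable choice of minimizer. For a set $S$ of groups, $P_S$ is the projection onto the range of $A_S$, $P_S^\perp=I-P_S$, and $x^S$ is a least squares fit supported on $S$. Then $\Sh$ minimizes
\[
 F(S):=\|P_S^\perp b\|^2+\tau^2|S|.
\]
We write $x_S$ for $x$ with the groups outside $S$ set to zero, $\|x\|_{2,1}=\sum_i\|x_i\|$, and $\triangle$ for the symmetric difference. Matrix norms are spectral unless marked $F$ for Frobenius. The letters $C$ and $c$ denote positive constants that may depend on the constant $C_0$ below.

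\section{An exact penalty view of the estimator $\xh$}\label{sec2}

The following assumption is in force throughout.

\begin{assumption}\label{assump}
The entries of $A$ are i.i.d.\ $N(0,1/n)$. The signal $\xb$ has at most $r$ nonzero groups and may depend on $A$, while $\eps$ is independent of $(A,\xb)$. Moreover,
\[
 2\le r\le m\le e^d,\qquad \tau=C_0\sigma\sqrt d,\qquad n\ge C_1rd,
\]
where $C_0$ and $C_1$ are any fixed numbers above a certain absolute constant.
\end{assumption}

Replacing $A_i$ by $A_i(A_i^\T A_i)^{-1/2}$ and $x_i$ by $(A_i^\T A_i)^{1/2}x_i$ leaves \eqref{est} unchanged. We call the resulting design standardized. The next lemma is proved in Appendix A.

\begin{lemma}\label{lem-design}
There is an absolute constant $C_2\ge1$ such that, with $\mu:=C_2\sqrt{d/n}$, the following holds with probability at least $1-2e^{-d}$. The singular values of every $A_i$ lie in $[1/2,2]$. For the standardized design, the matrix $M:=A^\T A-I$ satisfies
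\begin{align}
 \|M_{SS}\|&\le\mu\sqrt{|S|}&&\hbox{for all }|S|\le1000r,\label{D1}\\
 {\textstyle\sum_{i\ne j\in S}}\langle\omega_i,M_{ij}\omega_j\rangle^2&\le C_2\,r(r+d)/n&&\hbox{for all }|S|\le r\hbox{ and unit vectors }\omega_i.\label{D2}
\end{align}
\end{lemma}

We call such a design \emph{regular}. In Sections \ref{sec2}--\ref{sec4} and Appendix B, $A$ is a fixed regular design in standardized form and $\xb$ is fixed. Returning to the original coordinates changes distances by a factor of at most $2$. We put $\delta:=\mu\sqrt{1000r}$, which is at most $1/40$ because $C_1$ is large.

Let $\zeta:=A^\T\eps$ and
\begin{equation}\label{field}
 u(x):=x+A^\T(b-Ax)=\xb+\zeta+M(\xb-x),\qquad \uh:=u(\xh).
\end{equation}
Since $M_{ii}=0$, the vector $u_i(x)$ does not depend on $x_i$. As a function of $x_i$, the loss is $\|x_i-u_i(x)\|^2$ plus a constant. Hence
\begin{equation}\label{opt}
 \xh_i=\uh_i\ \hbox{ and }\ \|\uh_i\|\ge\tau\quad(i\in\Sh),\qquad \|\uh_i\|\le\tau\quad(i\notin\Sh).
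\end{equation}

In the penalty problem of \cite{BP}, take $\phi(w)=w^2$ and $\rho=2/\tau$. Minimizing $\tau^2[\phi(w)+\rho(1-w)s]$ over $w\in[0,1]$ gives $w=\min(1,s/\tau)$ and the value $p(s):=\tau^2-(\tau-s)_+^2$. The penalized objective is therefore
\[
 f_\rho(x):=\|Ax-b\|^2+{\textstyle\sum_i}p(\|x_i\|).
\]
This value of $\rho$ is already exact, as was observed for $d=1$ in \cite{SBA}.

\begin{lemma}\label{lem-exact}
For every $b\in\mathbb R^n$ we have $f_\rho\le f$ and $\min f_\rho=\min f$.
\end{lemma}
\begin{proof}
The inequality is clear. Put $s=\|x_i\|$. The quantity $\|x_i-u_i\|^2+p(s)$ is at least $\tau^2$ if $s\ge\tau$. If $s\le\tau$, it is at least $\|u_i\|^2+2s(\tau-\|u_i\|)$, which is affine in $s$. Its minimum is thus $\min(\|u_i\|^2,\tau^2)$, attained at $0$ if $\|u_i\|\le\tau$ and at $u_i$ otherwise. Minimizing once over each group in turn does not increase $f_\rho$, and ends at a point where $f_\rho=f$.
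\end{proof}

\section{Two algorithms for computing the estimator $\xh$}\label{sec3}

The first algorithm is the GEP-MSCRA of \cite{BP} with the parameters above. We use the same regularization level at every stage and add a stopping rule.

\begin{malgorithm}\label{alg1}({\bf GEP-MSCRA at the exact penalty})
\begin{description}
\item[(S.0)] Set $x^0=0$, $w^0=0$ and $k=1$.
\item[(S.1)] Compute $x^k\in\arg\min_x\big\{\|Ax-b\|^2+2\tau\sum_i(1-w_i^{k-1})\|x_i\|\big\}$.
\item[(S.2)] Set $w_i^k=\min(1,\|x_i^k\|/\tau)$ for all $i$.
\item[(S.3)] If $\|x^k-x^{k-1}\|\le\tau/\sqrt n$, return $x^k$. Otherwise increase $k$ and go to (S.1).
\end{description}
\end{malgorithm}

The second algorithm aims at $\xh$ itself. By \eqref{opt}, it suffices to decide which of the numbers $\|\uh_i\|^2$ exceed $\tau^2$. Given a tentative support $S$, these numbers differ from $\|u_i(x^S)\|^2$ by an almost linear function of the unknown vector $\mathbf 1_{\Sh}-\mathbf 1_S$. The algorithm tries all sparse substitutes for this vector.

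\begin{malgorithm}\label{alg2}({\bf Search over sparse corrections})
\begin{description}
\item[(S.0)] Choose an integer $L\ge0$. Let $u^\circ=u(x^1)$, with $x^1$ from Algorithm \ref{alg1}, and put
\[
 U=\{i:\tfrac\tau2\le\|u_i^\circ\|\le\tfrac{3\tau}2\},\quad V=\{i:\|u_i^\circ\|>\tfrac{3\tau}2\},\quad J_{ij}=\langle u_i^\circ,M_{ij}u_j^\circ\rangle\ \ (i,j\in U).
\]
Let $\Lambda\subset\mathbb R^U$ consist of $0$ and, if $L\ge1$, all vectors $L^{-1}\sum_{l=1}^Lq_l\mathbf e_{j_l}$ in which each $|q_l|$ is a ratio of two integers in $[1,n^2]$. Let $\mathcal L_0=\{S:|S\triangle V|\le L\}$.
\item[(S.1)] For $k=1,\ldots,\lceil\log n\rceil$, build a list $\mathcal L_k$ as follows. For every $S\in\mathcal L_{k-1}$ and $\lambda\in\Lambda$, form
\begin{equation}\label{update}
 S'=V\cup\big\{i\in U:\|u_i(x^S)\|^2-2(J\lambda)_i>\tau^2\big\},
\end{equation}
and include all sets that differ from $S'$ in at most $L$ groups.
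\item[(S.2)] Return $x^S$ for a set $S$ that minimizes $F$ over the last list.
\end{description}
\end{malgorithm}

\begin{remark}
{\bf(a)} We treat convex subproblems and least squares fits as solved exactly, and count each as a polynomial-time step. Algorithm \ref{alg2} then runs in time $(mn)^{C(1+L\log n)}$.

\noindent{\bf(b)} Sparse approximation by sampling is due to Maurey \cite{Pis}, and the enumeration of all samples is in the spirit of \cite{AKK}. In our analysis a group is sampled in proportion to its distance from the threshold at $\xh$. This choice turns an approximation scheme into a contraction towards the exact optimum.
\end{remark}

\section{Computational guarantees}\label{sec4}

We work on the event
\[
 \mathcal E:=\big\{\|P_S\eps\|\le\tfrac{\tau}{40}\sqrt{|S|}\ \hbox{ for all }S\big\},
\]
which has probability at least $1-e^{-d}$ by Lemma \ref{lem-noise}. The two theorems of this section are proved in Appendix B.

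\subsection{Margins at the global minimizer}

Call group $i$ \emph{quiet} if $\|\zeta_i\|\le\tau/40$ and $\|(M(\xh-\xb))_i\|\le\tau/40$. For $0<s\le1$, define the event
\[
 \mathcal A_i(s):=\big\{i\hbox{ is quiet and }\big|\|\uh_i\|^2-\tau^2\big|\le s\sigma\tau\big\}.
\]
The next lemma replaces a minimum signal condition. Its first bound is an isolation estimate of the kind used in smoothed analysis \cite{BV}.

\begin{lemma}\label{lem-margin}
For $i\ne j$ and $s,t\in(0,1]$,
\[
 \PP(\mathcal A_i(s))\le s,\qquad \PP(\mathcal A_i(s)\cap\mathcal A_j(t))\le6st .
\]
If $\xb_i=0$, then $\mathcal A_i(s)$ is empty.
\end{lemma}
\begin{proof}
On $\mathcal A_i(s)$ we have $\|\uh_i-\xb_i\|\le\tau/20$ and $|\|\uh_i\|-\tau|\le\sigma\le\tau/40$. Hence $\xb_i\ne0$, and $\omega_i:=\xb_i/\|\xb_i\|$ satisfies $\langle\omega_i,\uh_i\rangle\ge7\tau/8$. Put $h_i=A_i\omega_i$. This is a deterministic unit vector, and $\langle h_i,Ax\rangle=\langle\omega_i,x_i+(Mx)_i\rangle$.

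Let $x^+$ and $x^-$ be $\xh$ with group $i$ replaced by $\uh_i$ and by $0$, respectively. One of them equals $\xh$, so on $\mathcal A_i(s)$ both minimize $f$ to within $s\sigma\tau$. Let $x$ and $x'$ be such near-minimizers for two noise vectors $\eps,\eps'\in\mathcal A_i(s)$. Adding the two near-optimality inequalities gives
\begin{equation}\label{mono}
 \langle\eps-\eps',A(x'-x)\rangle\le s\sigma\tau .
\end{equation}

Suppose that $\eps-\eps'=a_1h_i+a_2h_j$. Take $(x,x')=(x^-(\eps),x^+(\eps'))$ if $a_1\ge0$, and $(x,x')=(x^+(\eps),x^-(\eps'))$ otherwise. Since $i$ is quiet at both points,
\[
 a_1\langle h_i,A(x'-x)\rangle\ge(\tfrac78-\tfrac1{20})\tau|a_1|.
\]
If $a_2=0$, then \eqref{mono} gives $|a_1|\le2s\sigma$. So every line parallel to $h_i$ meets $\mathcal A_i(s)$ in a set of diameter at most $2s\sigma$, which proves the first bound.

Now let $s\le t$, let both points also lie in $\mathcal A_j(t)$, and let $\Sh\cap\{i,j\}$ be the same at both. Then $\|x_j'-x_j\|\le\tau/10$ and $\|(M(x'-x))_j\|\le\tau/20+4\delta\tau$. Thus $|\langle h_j,A(x'-x)\rangle|\le\tau/4$, and \eqref{mono} gives $|a_1|\le2s\sigma+|a_2|/2$. By symmetry $|a_2|\le2t\sigma+|a_1|/2$, so $|a_2|\le4t\sigma$.

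Fix a plane parallel to ${\rm span}(h_i,h_j)$ and one of the four values of $\Sh\cap\{i,j\}$. By Fubini's theorem, the corresponding part of $\mathcal A_i(s)\cap\mathcal A_j(t)$ has area at most $2s\sigma\cdot4t\sigma$. The conditional density of $\eps$ on the plane is at most $1/(2\pi\sigma^2)$, which proves the second bound.
\end{proof}

\subsection{Approximate and exact computation}

\begin{theorem}\label{thm-approx}
Suppose that Assumption \ref{assump} holds and $A$ is regular. For every signal $\xb$ with at most $r$ nonzero groups, Algorithm \ref{alg1} stops within $53rn$ stages on $\mathcal E$, and its output $x$ satisfies
\[
 \E\Big[\big(|\supp(x)\triangle\Sh|+\tau^{-2}\|x-\xh\|^2\big)\mathbf 1_{\mathcal E}\Big]\le Cr\sqrt{\frac{rd^2}{n}} .
\]
\end{theorem}

By Markov's inequality, for any fixed $c,\eta>0$ the goal \eqref{goal} is met with probability at least $1-\eta-e^{-d}$ once $n$ is a large enough multiple of $rd^2$.

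\begin{theorem}\label{thm-exact}
Suppose that Assumption \ref{assump} holds and $A$ is regular. Let $\eta\in(0,1)$ and
\[
 \widetilde K:=\frac{rd^2+r^2d^{3/2}}{n},\qquad L:=\lfloor C\eta^{-1}\widetilde K\log^4n\rfloor,
\]
with $C$ large enough. For every signal $\xb$ with at most $r$ nonzero groups, Algorithm \ref{alg2} returns a global minimizer of \eqref{est} with probability at least $1-\eta-e^{-d}-1/n$.
\end{theorem}

In particular, the time is polynomial when $\widetilde K\le c\eta/\log^4n$, since then $L=0$.

\section{Hardness of computing the estimator $\xh$}\label{sec5}

In this section and in Appendix C, $A$ is the original Gaussian matrix. Graphs may have multiple edges. Their maximum degree is at most the absolute constant $\Delta_0$ of Subsection \ref{sec52}, and $\OPT$ denotes the size of a maximum cut.

\subsection{Encoding a graph in the signal}\label{sec51}

Replace the given graph by two disjoint copies of it, so that some maximum cut is a bisection. Replace each edge by two opposite arcs, and write $e^+$ and $e^-$ for the tail and head of an arc $e$. Let $q$ be the total number of vertices and arcs, and let $B=\lfloor r/q\rfloor$. Assign disjoint classes $\mathcal C_v$ and $\mathcal C_e$ of $B$ groups to the vertices and the arcs.

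For a group $j$ in a vertex class, let $\omega_j$ be the first coordinate vector of $\mathbb R^d$ and put $g_j=A_j\omega_j$. For an arc $e$ and $i\in\mathcal C_e$, put
\[
 h_e=\sum_{j\in\mathcal C_{e^+}}g_j-\sum_{j\in\mathcal C_{e^-}}g_j,\qquad \omega_i=\frac{A_i^\T h_e}{\|A_i^\T h_e\|}.
\]
The signal is
\begin{equation}\label{signal}
 \xb_i=a\,\omega_i\ \hbox{ in the classes},\qquad \xb_i=0\ \hbox{ elsewhere},\qquad a:=\sqrt{\tau^2-\sigma^2d}.
\end{equation}

To \emph{decode} a vector $x$, let $t_v$ be the fraction of groups $i\in\mathcal C_v$ with $\|x_i\|\le\tau/4$. Take the largest of the cuts $\{v:t_v>\theta\}$, $\theta\in[0,1]$, and restrict it to the first copy of the graph.

\begin{theorem}\label{thm-hard}
Suppose that Assumption \ref{assump} holds. For every $\eta>0$ there are $c_\eta\in(0,1)$ and $N_\eta$ with the following property. Take any graph of maximum degree at most $\Delta_0$ on $N$ vertices, where
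\[
 N_\eta\le N\le c_\eta\min(r,\,rd^2/n),
\]
and let $\xb$ be given by \eqref{signal}. With probability at least $1-Ce^{-N}$ over $(A,\eps)$, every $x$ with $\|x-\xh\|^2\le c_\eta r\tau^2$ for some global minimizer $\xh$ decodes to a cut of size at least $\OPT-\eta N$.
\end{theorem}

The proof is in Appendix C.

\begin{remark}
The scale $rd^2$ can be read off the construction. The amplitude $a$ puts every nonzero group at the selection threshold, so whether it is kept is decided by the noise and by the other groups. The noise has relative size $d^{-1/2}$. The chosen directions create interactions of relative size $\sqrt{Bd/n}$. These dominate the noise when $B\gg n/d^2$, which leaves room for order $\min(r,rd^2/n)$ classes.
\end{remark}

\subsection{Consequences for the running time}\label{sec52}

We use the following consequence of the quasi-linear PCP theorem \cite{Din} and the linear-size reductions of \cite{PY,AK}. There are absolute constants $\Delta_0$ and $\eta_0>0$ and a polynomial-time map with the property below. It sends a 3-CNF formula with $s$ clauses to a number $\theta$ and a graph of maximum degree at most $\Delta_0$ on $N\le s\,{\rm polylog}\,s$ vertices, such that
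\begin{equation}\label{gap}
 \OPT\ge\theta\ \hbox{ if the formula is satisfiable},\qquad \OPT<\theta-\eta_0N\ \hbox{ otherwise}.
\end{equation}
By the sparsification lemma \cite{IPZ}, the randomized ETH excludes randomized algorithms for 3-SAT with running time $e^{o(s)}$.

Scale the data so that $\sigma=1$. An algorithm is given $(A,b)$ to polynomially many binary digits. For the signal \eqref{signal}, these digits can be sampled in polynomial time up to negligible total variation error.

Call a randomized algorithm \emph{accurate} if, for all large $n$, there is a set of designs of probability at least $1/2$ on which the following holds. For every signal with at most $r$ nonzero groups, the algorithm achieves \eqref{goal} with $c=c_{\eta_0}$, with probability at least $1/2$.

\begin{corollary}\label{cor-hard}
Let $m,d,r$ be functions of $n$, computable in time ${\rm poly}(n)$, that satisfy Assumption \ref{assump}. Suppose that $m\le n^{O(1)}$, $K_*(n)\ge\log^2n$ and $K_*(n+1)\le2K_*(n)$.
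\begin{itemize}
\item[(a)] If $K_*\ge n^\gamma$ for some fixed $\gamma>0$, no accurate algorithm runs in polynomial time unless ${\rm NP}={\rm RP}$.
\item[(b)] Under the randomized ETH, no accurate algorithm runs in time $O(\exp(K_*/\log^{C}K_*))$, for a suitable constant $C$. In particular, none runs in polynomial time.
\item[(c)] Unless ${\rm NP}\subseteq{\rm P/poly}$, part (a) persists under unlimited preprocessing of $A$, that is, when each design may have its own polynomial-size circuit.
\end{itemize}
\end{corollary}
\begin{proof}
Given the graph in \eqref{gap}, take the least $n$ with $c_{\eta_0}K_*(n)\ge N$. Then $K_*(n)=O(N)$ and $n\le e^{O(\sqrt N)}$, and in case (a) $n\le N^{O(1)}$. Draw $A$, form \eqref{signal}, draw $\eps$, run the algorithm and decode its output. By Theorem \ref{thm-hard}, the resulting cut has size at least $\OPT-\eta_0N$ with probability at least $1/4-o(1)$. Comparing its size with $\theta-\eta_0N$ decides satisfiability with one-sided error. This proves (a). It also proves (b), since the total time would be $e^{o(s)}$ for large $C$.

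For (c), fix a graph and draw a design from the set on which the circuits work. By Markov's inequality, the conditional failure probability in Theorem \ref{thm-hard} exceeds $1/4$ with probability $O(e^{-N})$. For large $N$ there are at most $2^{N^2}$ graphs. Hence some list of $2N$ designs contains a good one for every graph. Hard-wire these designs and their circuits. Repeating the reduction and fixing the random bits gives polynomial-size circuits for 3-SAT.
\end{proof}

\begin{corollary}\label{cor-tight}
In the setting of Corollary \ref{cor-hard}, suppose that $d\ge r^2$ and $n$ is large. For every regular design and every signal with at most $r$ nonzero groups, a global minimizer of \eqref{est} can be computed with probability at least $0.99$ in time $\exp(CK_*\log^6n)$. Under the randomized ETH, this cannot be done in time $O(\exp(K_*/\log^CK_*))$.
\end{corollary}
\begin{proof}
Here $\widetilde K\le2K$, and $d\ge K_*\to\infty$. If $K\le r$, apply Theorem \ref{thm-exact}. Otherwise enumerate all supports of size at most $2r$, which suffices by Lemma \ref{lem-noise}. The lower bound is Corollary \ref{cor-hard}(b).
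\end{proof}

\section{Conclusions}

Under Assumption \ref{assump}, estimating a group sparse signal takes order $rd$ observations. Approximating the group zero-norm estimator for all signals in polynomial time takes about $rd^2$, subject to the hypotheses of Corollary \ref{cor-hard}. The GEP-MSCRA attains this sample size, so under those hypotheses it is optimal up to a factor $O(\log^2n)$. For $d\ge r^2$ we have also determined the exponent of exact computation, up to logarithmic factors.

Two questions remain open. For $d<r^2$, our upper and lower bounds for exact computation do not match. And the lower bound does not cover signals that are independent of the design.

\section*{Appendix A}

We use the following standard inequalities \cite{LM,Ver}. Each fails with probability at most $2e^{-t}$.
\begin{itemize}
\item A $\chi^2_k$ variable lies within $2\sqrt{kt}+2t$ of $k$. The upper bound alone fails with probability at most $e^{-t}$.
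\item The singular values of an $l\times k$ standard Gaussian matrix, $k\le l$, lie within $\sqrt k+\sqrt{2t}$ of $\sqrt l$.
\item The projection of a fixed unit vector of $\mathbb R^l$ onto a uniformly random $k$-dimensional subspace has squared norm at most $C(k+t)/l$, with $C$ absolute.
\item For a standard Gaussian vector $z$ and $t\ge1$, $|z^\T Hz-{\rm tr}H|\le Ct\|H\|_F$ (Hanson--Wright).
\end{itemize}
We also use Gaussian concentration for Lipschitz functions and Bernstein's inequality.

\begin{alemma}\label{lem-noise}
For any fixed design, $\PP(\mathcal E)\ge1-e^{-d}$. On $\mathcal E$ we have $|\Sh|\le2r$ and, for $\theta\in\{1,2\}$ and all $S$,
\begin{equation}\label{null}
 \|P_S^\perp(A\xb+\theta\eps)\|^2\ge\theta^2\|\eps\|^2-\tau^2(|S|+r)/400 .
\end{equation}
\end{alemma}
\begin{proof}
For $|S|=k$, the $\chi^2$ bound with $t=3kd$ gives $\|P_S\eps\|^2\le11\sigma^2kd\le\tau^2k/1600$. The total failure probability is at most $\sum_{k\ge1}m^ke^{-3kd}\le e^{-d}$. The left side of \eqref{null} is at least $\theta^2\|P^\perp_{S\cup\Sb}\,\eps\|^2$, which proves \eqref{null}. Combining the case $\theta=1$ with $F(\Sh)\le\|\eps\|^2+r\tau^2$ gives $|\Sh|\le2r$.
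\end{proof}

\begin{proof}[The proof of Lemma \ref{lem-design}]
We first work with the original matrix. Apply the singular value bound with $t=4|S|d$ and take a union bound. With probability at least $1-e^{-d}$,
\begin{equation}\label{rawrip}
 \|A_S^\T A_S-I\|\le C\sqrt{|S|d/n}\qquad\hbox{for all }|S|\le1000r .
\end{equation}

Fix $S$ with $|S|=r$. Let $H(\omega)$ be the matrix with zero diagonal and off-diagonal entries $\langle A_i\omega_i,A_j\omega_j\rangle$. Let $\Gamma$ be the maximum of $\|H(\omega)\|_F$ subject to $\max_i\|\omega_i\|\le1$, which is attained at unit vectors. By polarization, the symmetric bilinear map associated with $H$ has norm at most $2\Gamma$. Moving each $\omega_i$ to a unit vector within distance $1/8$ therefore changes $H$ by at most $\Gamma/2$. So $\Gamma$ is at most twice the maximum over a net of $17^{rd}$ tuples of unit vectors.

For a fixed tuple, $X=[A_i\omega_i]_{i\in S}$ has i.i.d.\ $N(0,1/n)$ entries. Let $s_l$ be its singular values and put $\psi=(\sum_l(s_l-1)^2)^{1/2}$. This is the Frobenius distance from $X$ to the matrices with orthonormal columns, so it is $1$-Lipschitz. Also $\E\psi\le Cr/\sqrt n$. Hence $\psi\le C(r+\sqrt{rd})/\sqrt n$ except with probability $e^{-5rd}$. Under \eqref{rawrip}, $\|H\|_F\le\|X^\T X-I\|_F\le3\psi$. A union bound over the $m^r17^{rd}$ choices gives $\Gamma^2\le Cr(r+d)/n$ for all $S$, except with probability $e^{-d}$.

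Finally, $M$ is obtained from $A^\T A$ by deleting the diagonal blocks and multiplying on both sides by a block diagonal matrix of norm at most $2$. This gives \eqref{D1} and \eqref{D2}.
\end{proof}

\section*{Appendix B}

The first lemma uses the Lasso argument of \cite{BRT} and the null consistency argument of \cite{ZZ}.

\begin{alemma}\label{lem-iter}
On $\mathcal E$, Algorithm \ref{alg1} stops within $53rn$ stages. Moreover, if $x$ is $\xh$ or any iterate $x^k$ with $k\ge1$, then
\[
 |\supp(x)|\le368r,\qquad \|x-\xb\|\le8\tau\sqrt r,\qquad \big|\{i:\|(M(x-\xb))_i\|>\tau/40\}\big|\le C\delta^2r .
\]
\end{alemma}
\begin{proof}
Write $\Delta=x-\xb$. Apply Lemma \ref{lem-exact} to the data $A\xb+2\eps$ and use \eqref{null}. For every $x$, this gives $\|A\Delta-2\eps\|^2+\sum_ip(\|x_i\|)\ge4\|\eps\|^2-r\tau^2$. Equivalently,
\begin{equation}\label{sub}
 \|A\Delta\|^2+{\textstyle\sum_i}p(\|x_i\|)\le2\big(f_\rho(x)-\|\eps\|^2\big)+r\tau^2 .
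\end{equation}

For $x=x^1$, comparison with $\xb$ gives
\begin{equation}\label{basic}
 \|Ax^1-b\|^2+2\tau\|\Delta_{\Sb^c}\|_{2,1}\le\|\eps\|^2+2\tau\|\Delta_{\Sb}\|_{2,1}.
\end{equation}
Since $\|\zeta_i\|\le\tau/40$, it follows that $\|A\Delta\|^2+\tau\|\Delta_{\Sb^c}\|_{2,1}\le3\tau\|\Delta_{\Sb}\|_{2,1}$. Split $\Sb^c$ into consecutive sets $T_1,T_2,\ldots$ of $r$ groups, in decreasing order of $\|\Delta_i\|$. Then $\sum_{l\ge2}\|\Delta_{T_l}\|\le3\|\Delta_{\Sb}\|$. With $\Delta'=\Delta_{\Sb\cup T_1}$, \eqref{D1} gives $\langle A\Delta',A\Delta\rangle\ge(1-4\delta)\|\Delta'\|^2$, so $\|A\Delta\|\ge\|\Delta_{\Sb}\|/2$. Therefore $\|\Delta_{\Sb}\|_{2,1}\le12r\tau$. As $p(s)\le\min(\tau^2,2\tau s)$, \eqref{basic} yields $f_\rho(x^1)\le\|\eps\|^2+25r\tau^2$.

The function $p$ is concave with $p'(s)=2(\tau-s)_+$. Hence the optimality of $x^k$ gives
\begin{equation}\label{descent}
 f_\rho(x^k)\le f_\rho(x^{k-1})-\|A(x^k-x^{k-1})\|^2 .
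\end{equation}
So the left side of \eqref{sub} is at most $51r\tau^2$ at every $x^k$ with $k\ge1$. The same holds at $\xh$, since $f_\rho(\xh)\le\|\eps\|^2+r\tau^2$.

In particular, at most $68r$ groups have $\|x_i^{k-1}\|\ge\tau/2$. Any other group that is nonzero in $x^k$ has $\|A_i^\T(b-Ax^k)\|\ge\tau/2$, and hence $\|A_i^\T A(x^k-\xb)\|\ge0.45\tau$. If there were $300r$ such groups, \eqref{D1} would give $60r\tau^2\le(1+\delta)51r\tau^2$, which is false. This proves the support bound. The bound on $\|x-\xb\|$ then follows from \eqref{D1}.

Let $I$ be a set of at most $r$ groups with $\|(M\Delta)_i\|>\tau/40$. Then $|I|\tau^2/1600\le\delta^2\|\Delta\|^2$, so $|I|\le C\delta^2r<r$. This proves the third bound.

Finally, \eqref{sub} shows that $f_\rho\ge\|\eps\|^2-r\tau^2/2$. Summing \eqref{descent} and using \eqref{D1} gives $\sum_{k\ge2}\|x^k-x^{k-1}\|^2\le52r\tau^2$, which bounds the number of stages.
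\end{proof}

\begin{proof}[The proof of Theorem \ref{thm-approx}]
Work on $\mathcal E$, and let $x=x^k$ be the output. For some subgradients $\xi_i$ of the norm at $x_i$, we have $A_i^\T(b-Ax)=(\tau-\|x_i^{k-1}\|)_+\xi_i$. Put $\widetilde u_i=x_i+(\tau-\|x_i\|)_+\xi_i$. The stopping rule gives $\|\widetilde u-u(x)\|\le\tau/\sqrt n$. By construction:
\begin{itemize}
\item $\|\widetilde u_i-x_i\|\le\tau$ for every $i$;
\item $\|\widetilde u_i\|=\max(\tau,\|x_i\|)$ if $x_i\ne0$;
\item $\|\widetilde u_i\|\le\tau$ if $\|x_i\|<\tau$, and $\widetilde u_i=x_i$ otherwise.
\end{itemize}

Let $\Delta=x-\xh$ and $z=\widetilde u-\uh$, and set
\[
 R=\{i\in\Sh:\|x_i\|\ge\tau\},\qquad D=(\supp(x)\cup\Sh)\setminus R .
\]
Then $D\supseteq\supp(x)\triangle\Sh$, and $\Delta_i=z_i$ on $R$. For $i\in D$, \eqref{opt} and the properties above show that $\tau$ lies between $\|\widetilde u_i\|$ and $\|\uh_i\|$, and that $\|\Delta_i\|\le\tau+\|z_i\|$. Together with \eqref{field}, this gives
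\[
 \|\Delta\|\le\tau\sqrt{|D|}+\|z_{R\cup D}\|,\qquad \|z_{R\cup D}\|\le\delta\|\Delta\|+\tau/\sqrt n .
\]
Hence $\|\Delta\|\le2\tau(\sqrt{|D|}+n^{-1/2})$. Since $n^{-1/2}\le\delta$, we also get $\|z_D\|\le4\delta\tau\sqrt{|D|}$. As $1/n\le r\sqrt K$, it remains to show that $\E[|D|\mathbf 1_{\mathcal E}]\le Cr\sqrt K$.

At least half of the groups in $D$ have $\|z_i\|\le6\delta\tau$. These groups satisfy $|\|\uh_i\|^2-\tau^2|\le s\sigma\tau$, where $s:=18\delta\tau/\sigma\le C\sqrt K$. If $s>1$, the bound $|D|\le370r$ suffices. Otherwise, each such group either fails to be quiet or satisfies $\mathcal A_i(s)$. Lemmas \ref{lem-iter} and \ref{lem-margin} then give $\E[|D|\mathbf 1_{\mathcal E}]\le C\delta^2r+2rs\le Cr\sqrt K$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm-exact}]
We work on $\mathcal E$, and all expectations below are restricted to this event.

\medskip\noindent{\bf Step 1: exceptional groups.}
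Define
\[
 \gamma_i:=\min\Big(1,\frac{|\|\uh_i\|^2-\tau^2|}{\sigma\tau}\Big),\qquad \iota:=\frac{C_3\delta^2\tau}{\sigma}\ge\frac1n,
\]
where the constant $C_3\ge1$ is chosen in Step 4. Let $Z$ consist of the groups that are not quiet, or have $\|(M(x^1-\xb))_i\|>\tau/40$, or have $\gamma_i<\iota$. By Lemmas \ref{lem-iter} and \ref{lem-margin},
\begin{equation}\label{EZ}
 \E|Z|\le C\delta^2r+r\iota\le C\widetilde K\qquad\hbox{if }\iota\le1 .
\end{equation}
If $\iota>1$, then $\widetilde K\ge cr$, so $L\ge|\Sh|+|U\cup V|$ when the constant in $L$ is large. Indeed, $|U\cup V|\le2r$ by \eqref{field} and Lemma \ref{lem-iter}. In that case every list contains $\Sh$, and we are done. So assume $\iota\le1$.

For $i\notin Z$, both $u_i^\circ$ and $\uh_i$ lie within $\tau/20$ of $\xb_i$. Hence $V$ and $\Sh$ agree outside $U\cup Z$. Also $U':=U\setminus Z$ is contained in $\Sb$, and on $U'$ the vectors $\xb_i$, $u_i^\circ$, $\uh_i$ and $y_i:=\xb_i+\zeta_i$ have norm at most $2\tau$.

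\medskip\noindent{\bf Step 2: a weighted Frobenius norm.}
Put
\[
 \Xi:=\sum_{i\ne j\in U'}\frac{J_{ij}^2}{\sigma^2\tau^2\gamma_i\gamma_j}.
\]
On $U'$ we have $1/\gamma_i=1+\int_\iota^1\mathbf 1_{\{\gamma_i\le s\}}s^{-2}ds$. So Lemma \ref{lem-margin} gives, for $i\ne j$,
\begin{equation}\label{inv}
 \E\frac{\mathbf 1_{\{i\in U'\}}}{\gamma_i}\le C\log n,\qquad \E\frac{\mathbf 1_{\{i,j\in U'\}}}{\gamma_i\gamma_j}\le C\log^2n .
\end{equation}

Consider $i\ne j$ in $\Sb$ with $\|\xb_i\|,\|\xb_j\|\le2\tau$, and let $\omega_i=\xb_i/\|\xb_i\|$. In $\langle y_i,M_{ij}y_j\rangle$, the terms linear in $\eps$ are Gaussian with standard deviation at most $C\sigma\tau\mu$. The quadratic term has matrix $A_iM_{ij}A_j^\T$, whose trace is at most $Cd\mu^2$ and whose Frobenius norm is at most $C\sqrt d\mu$. So with probability at least $1-1/n$, all such pairs satisfy
\[
 \frac{|\langle y_i,M_{ij}y_j\rangle|}{\sigma\tau}\le C\big(\sqrt d\,|\langle\omega_i,M_{ij}\omega_j\rangle|+\mu\log n+\sqrt d\,\mu^2\big).
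\]
We restrict to this event as well. The right side is deterministic. By \eqref{D2}, its squares sum to at most $C\widetilde K\log^2n$.

Next let $o=u^\circ-y=M(\xb-x^1)$. Then $\|o_{\Sb}\|^2\le C\delta^2\tau^2r$, and on $U'$
\[
 |J_{ij}-\langle y_i,M_{ij}y_j\rangle|\le C\mu\tau(\|o_i\|+\|o_j\|).
\]
This difference contributes to $\Xi$ at most
\[
 \frac{C\mu^2\|o_{\Sb}\|^2}{\sigma^2\iota}\sum_{j\in U'}\frac1{\gamma_j}\le C\mu^2r\sqrt d\sum_{j\in U'}\frac1{\gamma_j}.
\]
By \eqref{inv}, we conclude that $\E\,\Xi\le C\widetilde K\log^4n$. Together with \eqref{EZ} and Markov's inequality, this shows that outside a further event of probability $\eta$,
\begin{equation}\label{good}
 |Z|\le L\qquad{\rm and}\qquad\Xi\le(L+1)/3200 .
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent{\bf Step 3: linearization.}
Let $S$ satisfy $D:=S\triangle\Sh\subseteq U'$, and put $\chi=\mathbf 1_{\Sh}-\mathbf 1_S$. We claim that for every $I\subseteq U'$, with $h=|D|+|I|$,
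\begin{equation}\label{lin}
 \sum_{i\in I}\Big|\|\uh_i\|^2-\|u_i(x^S)\|^2+2(J\chi)_i\Big|\le C\delta^2\tau^2h,
\end{equation}
where $C$ does not depend on $C_3$.

Let $\Delta=\xh-x^S$ and $z=\uh-u(x^S)=-M\Delta$. Write $\chi\uh$ for the vector with groups $\chi_i\uh_i$. Since $x^S=u(x^S)$ on $S$, we have $\Delta=\chi\uh+z_S$. Thus $\|\Delta\|\le2\tau\sqrt h+\delta\|\Delta\|$, and so $\|z_S\|,\|z_I\|\le3\delta\tau\sqrt h$. Now
\[
 \|\uh_i\|^2-\|u_i(x^S)\|^2=2\langle\uh_i,z_i\rangle-\|z_i\|^2,
\]
and the terms $\|z_i\|^2$ sum over $I$ to at most $9\delta^2\tau^2h$. With $v=\uh-u^\circ=M(x^1-\xh)$,
\[
 -\langle\uh_i,z_i\rangle-(J\chi)_i=\langle\uh_i,(Mz_S)_i\rangle+\langle\uh_i,(M(\chi v))_i\rangle+\langle v_i,(M(\chi u^\circ))_i\rangle .
\]
Sum absolute values over $I$ and apply the Cauchy--Schwarz inequality. The first term gives at most $6\delta^2\tau^2h$. Since $\|M_{ID}\|\le\mu\sqrt h$, each of the other two gives at most $2\tau\mu h\|v_{\Sb}\|$. Finally, $\|v_{\Sb}\|\le16\delta\tau\sqrt r$ and $\mu\sqrt r\le\delta$. This proves \eqref{lin}.

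\medskip\noindent{\bf Step 4: contraction.}
For $i\in U'$ let $\overline\gamma_i=\lfloor n\gamma_i\rfloor/n$, so that $\iota/2\le\gamma_i/2\le\overline\gamma_i\le\gamma_i$. For $S$ as in Step 3, put $W=\sum_{i\in D}\overline\gamma_i$. Define a Euclidean seminorm by
\[
 \|\lambda\|_*^2:=\sum_{i\in U'}\frac{(J\lambda)_i^2}{\sigma^2\tau^2\overline\gamma_i}.
\]
We first find $\lambda\in\Lambda$ with
\begin{equation}\label{maurey}
 \|\chi-\lambda\|_*^2\le\frac{8W\Xi}{L+1}\le\frac W{400}.
\end{equation}
If $D$ is empty, take $\lambda=0$. Otherwise draw $j\in D$ with probability $\overline\gamma_j/W$. The random vector $\chi_j(W/\overline\gamma_j)\mathbf e_j$ has mean $\chi$ and mean squared seminorm at most $4W\Xi$. If $L\ge1$, the average of $L$ independent copies belongs to $\Lambda$ and has mean squared error at most $4W\Xi/L$. If $L=0$, then $\lambda=0$ works by Jensen's inequality. With \eqref{good}, this proves \eqref{maurey}.

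Form $S'$ from $S$ and this $\lambda$ by \eqref{update}, and then correct it on $Z$ so that it agrees there with $\Sh$. This changes at most $L$ groups. The resulting set differs from $\Sh$ on some $D'\subseteq U'$. Put $W'=\sum_{i\in D'}\overline\gamma_i$.

For $i\in D'$, the number $\tau^2$ lies between $\|\uh_i\|^2$ and the score $\|u_i(x^S)\|^2-2(J\lambda)_i$. These two therefore differ by at least $\sigma\tau\overline\gamma_i$. Summing over $D'$ and using \eqref{lin} and the Cauchy--Schwarz inequality, we get
\[
 W'\le\frac{C\delta^2\tau}{\sigma}(|D|+|D'|)+2\sqrt{W'}\,\|\chi-\lambda\|_*\le\frac{2C}{C_3}(W+W')+\frac{\sqrt{WW'}}{10}.
\]
For $C_3\ge40C$ this gives $W'\le(W+W')/10$, that is, $W'\le W/9$.

The list $\mathcal L_0$ contains $V$ corrected on $Z$, and this set has $W\le r\le n$. After $\lceil\log n\rceil$ rounds, some set in the list has $W<1/n$. Since every $\overline\gamma_i$ is at least $1/n$, that set is $\Sh$.
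\end{proof}

\section*{Appendix C}

Use the notation of Subsection \ref{sec51}, so that $2N\le q\le2(\Delta_0+1)N$. For small $c_\eta$ we have $r/2\le qB\le r$. We replace $r$ by $qB$, which only changes constants. Then $\Sb$ is the union of the classes and $|\Sb|=r$.

For $S\subseteq\Sb$ put $T=\Sb\setminus S$. Let $t(S)\in[0,1]^q$ record the fractions $t_v=|T\cap\mathcal C_v|/B$ and $t_e=|T\cap\mathcal C_e|/B$. Define
\[
 Q(t):=\sum_et_e(t_{e^+}-t_{e^-}),\qquad \vartheta:=\frac dn,\qquad\kappa:=\sqrt{2B\vartheta},\qquad\beta:=\kappa^2+\sqrt{\frac rn}+\frac1{\sqrt d}.
\]
The form $Q$ is the one by which Alon and Naor \cite{AN} reduce MAX-CUT to the cut norm. Note that $\kappa^2\le1/N$ and $B|Q|\le r$.

The next lemma is the core of the reduction. An expansion based on restricted isometry alone would have relative error $rd/n$, which can be much larger than $\kappa$. We avoid this loss by computing the effect of the projection $P_S^\perp$ directly.

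\begin{alemma}\label{lem-expand}
With probability at least $1-Ce^{-r}$, there is a number $F_0$ such that for all $S\subseteq\Sb$,
\[
 a^{-2}F(S)=F_0+\vartheta\big(|S|-\tfrac r2\big)^2+(1-\vartheta|S|)\,\kappa B\,Q(t(S))+O(r\beta).
\]
\end{alemma}
\begin{proof}
Let $i\in\mathcal C_e$ and $\widehat h_e=h_e/\|h_e\|$. Take auxiliary independent variables $z_i\sim N(0,1/n)$, and put
\[
 g_i=(I-\widehat h_e\widehat h_e^\T)A_i\omega_i+z_i\widehat h_e,\qquad \ell_i=\|A_i^\T\widehat h_e\|-z_i,
\]
so that $A_i\omega_i=g_i+\ell_i\widehat h_e$. Condition on the blocks in the vertex classes. Then $\omega_i$ is a function of $\widehat h_e^\T A_i$, which is independent of $(I-\widehat h_e\widehat h_e^\T)A_i$. Hence $g_i\sim N(0,I/n)$, and the pairs $(A_i,g_i)$ are independent across $i$. Consequently, for each fixed $S\subseteq\Sb$, the vectors $g_j$ with $j\in T$ are i.i.d.\ $N(0,I/n)$ and independent of $(A_S,\eps)$. This covers the vertex classes and the arc classes together.

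Let $X=P_S^\perp[g_j]_{j\in T}$. Given $A_S$, this is a Gaussian matrix in a space of dimension $n-d|S|$. Apply the bounds of Appendix A with $t=2r$ and take a union bound over the $2^r$ sets $S$. With probability at least $1-Ce^{-r}$, for all $S\subseteq\Sb$,
\begin{equation}\label{conc}
 \|X^\T X-(1-\vartheta|S|)I\|\le C\sqrt{\tfrac rn},\quad \|X^\T\eps\|\le C\sigma\sqrt r,\quad \big|\|P_S\eps\|^2-\sigma^2d|S|\big|\le C\sigma^2r\sqrt d .
\end{equation}
The variables $\sqrt n\,\ell_i-\sqrt d$ are independent with bounded sub-Gaussian norms, and $h_e\sim N(0,2BI/n)$. So with probability at least $1-Ce^{-r}$,
\begin{equation}\label{ell}
 \sum_i(\ell_i-\sqrt\vartheta)^2\le\frac{Cr}n,\qquad \|h_e\|=\sqrt{2B}\,\big(1+O(\sqrt{r/n})\big)\ \hbox{ for all }e .
\end{equation}

Put $\pi_e=\sum_{i\in T\cap\mathcal C_e}\ell_i/\|h_e\|$. Then $\sum_{i\in T}A_i\omega_i=\sum_{j\in T}g_j+\sum_e\pi_eh_e$. Each $h_e$ is a signed sum of columns $g_j$ from vertex classes, and $P_S^\perp$ annihilates those with $j\in S$. Therefore
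\[
 P_S^\perp b=aX\alpha+P_S^\perp\eps ,
\]
where $\alpha\in\mathbb R^T$ equals $1$ on the arc classes, and equals $1+\theta_v$ on $T\cap\mathcal C_v$ with
\[
 \theta_v=\sum_{e:\,e^+=v}\pi_e-\sum_{e:\,e^-=v}\pi_e .
\]
By \eqref{ell} and the Cauchy--Schwarz inequality,
\[
 B\sum_e\big|\pi_e-\tfrac\kappa2t_e\big|\le Cr\sqrt{\frac rn},\qquad B\sum_e\pi_e^2\le CB\sum_i\ell_i^2\le Cr\kappa^2 .
\]
Since the degrees are bounded, it follows that
\[
 \|\alpha\|^2=|T|+2B\sum_e\pi_e(t_{e^+}-t_{e^-})+B\sum_vt_v\theta_v^2=|T|+\kappa BQ(t(S))+O(r\beta).
\]
In particular $\|\alpha\|^2\le Cr$.

The bounds \eqref{conc} apply to every vector $\alpha$, so its dependence on $X$ does not matter. Recalling that $\tau^2-\sigma^2d=a^2$, we obtain
\[
 F(S)=a^2(1-\vartheta|S|)\|\alpha\|^2+\|\eps\|^2+a^2|S|+O(a^2r\beta).
\]
To finish, note that $(1-\vartheta s)(r-s)+s=\vartheta(s-r/2)^2+r-\vartheta r^2/4$.
\end{proof}

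The second lemma shows that the groups outside $\Sb$ have a negligible effect.

\begin{alemma}\label{lem-null}
With probability at least $1-Ce^{-r}$, we have $\|A_{\Sb}\|\le2$, and every $S$ with $|S|\le2r$ satisfies $F(S\cap\Sb)\le F(S)+Ca^2r\beta$.
\end{alemma}
\begin{proof}
With probability at least $1-Ce^{-r}$, we have $\|A_{\Sb}\|\le2$ and $\|\eps\|^2\le5n\sigma^2$. Then $\|b\|^2\le8r\tau^2+10n\sigma^2$.

Let $S_0=S\cap\Sb$ and $k=|S\setminus\Sb|\ge1$. The blocks outside $\Sb$ are independent of $(A_{\Sb},b)$. Given this pair, the range of $P_{S_0}^\perp A_{S\setminus\Sb}$ is a uniformly random subspace of dimension $kd$ in a space of dimension at least $n/2$. Apply the projection bound with $t=2r+2kd$, and take a union bound over the at most $2^rm^k$ choices of $S$ for each $k$. With probability at least $1-Ce^{-r}$, for all such $S$,
\[
 \|P_{S_0}^\perp b\|^2-\|P_S^\perp b\|^2\le C'(kd+r)\Big(\frac{r\tau^2}n+\sigma^2\Big),
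\]
where $C'$ is absolute. For large $C_0$ and $C_1$, the right side is at most $\tau^2k+Cr\tau^2(r/n+1/d)$. Since $F$ charges $\tau^2k$ for the extra groups, the lemma follows.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm-hard}]
Work on $\mathcal E$ and on the events of Lemmas \ref{lem-expand} and \ref{lem-null}. Since $N\le r$ and $N\le d$, they hold together with probability at least $1-Ce^{-N}$.

The doubled graph has a bisection of size $2\,\OPT$. Let $(t_v)$ be its indicator. For each edge, set $t_e=1$ on exactly one of its two arcs and $t_e=0$ on the other. If the edge is cut, choose the arc with $t_{e^+}-t_{e^-}=-1$. This defines a union of classes $S^*\subseteq\Sb$ with $|S^*|=r/2$ and $Q(t(S^*))=-2\,\OPT$.

For any $S\subseteq\Sb$, we have
\[
 \vartheta\,\big||S|-\tfrac r2\big|\,\kappa B|Q|\le\vartheta\big(|S|-\tfrac r2\big)^2+\tfrac14\vartheta r^2\kappa^2,
\]
and the last term is at most $r\beta$. Hence Lemma \ref{lem-expand} gives
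\[
 a^{-2}F(S)\ge F_0+(1-\vartheta r/2)\,\kappa B\,Q(t(S))-Cr\beta,
\]
with equality up to $O(r\beta)$ at $S^*$.

Let $\widehat t=t(\Sh\cap\Sb)$. By Lemmas \ref{lem-noise} and \ref{lem-null}, $F(\Sh\cap\Sb)\le F(S^*)+Ca^2r\beta$. Since $1-\vartheta r/2\ge1/2$ and $r=qB$,
\[
 Q(\widehat t\,)\le-2\,\OPT+Cq\beta/\kappa .
\]
Now $\kappa^2=2rd/(qn)$, $q\le CN$ and $N\le2c_\eta rd^2/n\le c_\eta d$. Therefore
\[
 \frac\beta\kappa\le C\Big(\frac1{\sqrt N}+\sqrt{\frac Nd}+\sqrt{\frac{Nn}{rd^2}}\Big)\le C\big(N^{-1/2}+\sqrt{c_\eta}\big).
\]

Deleting a nonzero group of $\xh$ raises the loss by exactly $\|A_i\xh_i\|^2$, so this quantity is at least $\tau^2$. Hence $\|\xh_i\|\ge\tau/2$ on $\Sh\cap\Sb$. For $x$ as in the theorem, the set $S'=\{i\in\Sb:\|x_i\|>\tau/4\}$ thus differs from $\Sh\cap\Sb$ in at most $16\|x-\xh\|^2/\tau^2\le32c_\eta r$ groups. So $t'=t(S')$ satisfies $\|t'-\widehat t\,\|_1\le32c_\eta q$. The partial derivatives of $Q$ on $[0,1]^q$ are bounded by $\Delta_0$, which gives
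\[
 Q(t')\le-2\,\OPT+C\big(N^{-1/2}+\sqrt{c_\eta}\big)N\le-2\,\OPT+\eta N
\]
when $c_\eta$ is small and $N_\eta$ is large.

For $\theta$ uniform in $[0,1]$, the cut $\{v:t_v'>\theta\}$ has expected size $\sum_{\{v,v'\}}|t'_v-t'_{v'}|$, where the sum runs over the edges. This is at least $-Q(t')$. So the best such cut of the doubled graph has size at least $2\,\OPT-\eta N$. Its restriction to either copy has size at least $\OPT-\eta N$.
\end{proof}

\end{document}
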